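# The Price of a Local Bottleneck: How Much Word-Level Information Does Robustness Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

InfoBERT seeks adversarial robustness by penalizing the local information $R=\sum_i I(X_i;T_i)$ between words and their features. We ask how much local information a robust model must keep, and show that the answer is quadratic in the number $k$ of substituted words. (*i*) For every text distribution, a single attack limits every word-level model to an advantage of $O((1+\Delta)(1+\sqrt R)/k)$ over guessing the most frequent label, where $\Delta$ is the total correlation of the words and the label. (*ii*) When features read overlapping windows of $w$ consecutive words of smooth hidden Markov text, robustness requires $R=\Omega(k^2/w)$. Neither bound involves the sentence length or the vocabulary size, and both are tight up to constants. On an explicit task, benign accuracy costs one bit, while robust accuracy costs one bit in a sentence-level bottleneck and $\Theta(k^2)$ bits in a word-level one.

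## 1 Introduction

The information bottleneck (IB) trades the predictive power $I(Y;T)$ of a representation against its complexity $I(X;T)$ (Tishby et al., 1999). InfoBERT (Wang et al., 2021) places the bottleneck at the embedding layer of a language model. Each word $X_i$ is encoded separately into a feature $T_i$, and training targets the localized objective
$$\mathcal L_{\rm LIB}=I(Y;T)-n\beta\sum_{i=1}^n I(X_i;T_i).$$
Its authors support this choice with a bound on the gap $|I(Y;T)-I(Y;T')|$ between benign and adversarial performance.

A small gap, however, can also mean that both performances are poor. This leaves a basic question: *how small can $\sum_i I(X_i;T_i)$ be in a model that stays accurate when $k$ words are replaced?* For a sentence-level bottleneck the question is trivial, since the encoder can run the best robust classifier and transmit its verdict. It becomes substantial when compression happens before the words are combined, as in InfoBERT.

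We answer it with three contributions. (*i*) We bound the robust accuracy of word-level models in terms of their local information, with no assumption on the text. (*ii*) We prove a variance inequality for overlapping noisy features, which extends the bound to contextual encoders and yields an undetectable attack with an optimal constant. (*iii*) We give matching constructions, and a task on which every maximizer of the localized objective is fragile, however small $\beta>0$ is.

## 2 Related Work

**Bottlenecks and Robustness** IB penalties have been proposed as defenses in vision (Alemi et al., 2017) and language (Wang et al., 2021; Zhang et al., 2022). Korshunova et al. (2021) found that some reported gains in vision were likely due to gradient obfuscation. Fragility has also been linked to dimension reduction (Xie et al., 2019) and to compressibility of the network (Barsbey et al., 2025). These works do not determine the mutual information that a given attack budget requires.

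**Concentration of Measure** For $n$ independent words, $O(\sqrt n)$ substitutions defeat any classifier (Marton, 1986; Mahloujifar et al., 2019; Etesami et al., 2020). This is optimal for unrestricted models. We replace $n$ by $1+R$, which can stay bounded as $n$ grows. Our first attack builds on Marton's sequential coupling and the multiplicative thresholds of Etesami et al. Our second uses the optimal-transport view of attacks (Bhagoji et al., 2019).

**Inference from Local Messages** Braverman et al. (2016) and Barnes & Özgür (2021) bound what can be learned from messages about *disjoint* samples in terms of mutual information. For single words and additive functions, our Theorem 3.2(a) is essentially the Barnes–Özgür bound. Polyanskiy & Wu (2018) allow overlap but charge each observation its contraction coefficient. That coefficient equals 1 for every nonconstant deterministic feature, however small its entropy. Lecomte et al. (2022) count the overlapping local functions needed to compute majority exactly. We allow unlimited overlap and charge only mutual information.

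## 3 The Information Cost of Robustness

Let $X=(X_1,\dots,X_n)$ be a sentence over a finite vocabulary. Let $Y$ be a label with $M$ values, and put $\pi=\max_y\Pr(Y=y)$. Logarithms are natural, $d$ is the Hamming distance, and $k\ge1$ is an integer.

**Definition 3.1** (Local Models and Robust Accuracy). An *encoder* produces finitely many real-vector features $T=(T_j)$. Feature $T_j$ is drawn from a channel $K_j(\cdot\mid X_{S_j})$ that reads the positions $S_j$, and the features are independent given the sentence. Its *local information* is
$$R=\sum_j I_j,\qquad I_j=I(X_{S_j};T_j).$$
The encoder is *word-level* if $S_j=\{j\}$ for $j=1,\dots,n$. A *model* adds an arbitrary, possibly randomized, classifier of $T$. If it outputs $y$ on input $x$ with probability $g_y(x)$, its *robust accuracy* is
$$\mathrm{Acc}_k=\mathbb E\min_{x':\,d(X,x')\le k}g_Y(x').$$

InfoBERT's embedding layer is a word-level encoder, and its Transformer layers form the classifier. The adversary does not see the encoder's noise, which only strengthens our upper bounds. We write $T'$ for the features of an attacked sentence $X'$. Our threat model counts substitutions, whereas that of Wang et al. limits the size of each one.

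### 3.1 Word-Level Features

Let $\mu_i$ be the law of $X_i$ and let $\mu=\bigotimes_i\mu_i$. The text enters our bound through the total correlation
$$\Delta=\mathrm{KL}(P_{XY}\,\|\,\mu\otimes P_Y)=\sum_iH(X_i)-H(X\mid Y).$$
For independent words, $\Delta=I(X;Y)\le\log M$.

**Theorem 3.1** (Word-Level Robustness Ceiling). *For every law of $(X,Y)$ and every $k$, there is a randomized attack that never changes more than $k$ words and under which every word-level model has accuracy at most*
$$\pi+\frac{50\,(1+\Delta)(1+\sqrt R)}{k}.$$
*In particular, this bounds $\mathrm{Acc}_k$.*

---
**Algorithm 1 – Flattening Attack.** The input is a labeled sentence $(x,y)$.

1. Let $r_y=P_{X\mid Y=y}/\mu$ and draw $U$ uniformly from $(0,r_y(x))$. Set $A=\{r_y>U\}$ and $L=1+\log(1/\mu(A))$.
2. For $i=1,\dots,n$, let $p_i$ be the law of word $i$ under $\mu(\cdot\mid A)$, given the original prefix $x_{<i}$. Set
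$$h_i=1-\sum_a\sqrt{p_i(a)\mu_i(a)},\qquad \Lambda_i=h_1+\dots+h_i,\qquad \tau_i=\frac{8L}{k}e^{\Lambda_i/(2L)}.$$
3. Take $p_i'$ from Lemma A.2, so that $|p_i'/\mu_i-1|\le\tau_i$. Draw $\tilde x_i$ given $x_i$ from a maximal coupling of $p_i$ and $p_i'$.
4. Return $\tilde x$ if $d(x,\tilde x)\le k$, and $x$ otherwise.
---

The attack removes only *strong* evidence about the label. Trimming all likelihood ratios to $1\pm\tau$, for small $\tau$, costs about $\Delta/\tau$ substitutions. Feature $i$ then transmits at most $2\tau^2I_i$ nats of the weak evidence that remains. Taking $\tau\approx\Delta/k$ gives the rate. The random level $U$ and the growing thresholds enforce a hard budget without a logarithmic loss. The proof is in Appendix A.1.

The attack uses only words in the support of $\mu_i$. If the vocabulary is partitioned into synonym classes, conditioning on the sequence of classes therefore gives a synonym-only attack, with $\pi,\Delta,R$ replaced by their conditional values.

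### 3.2 Contextual Features

Theorem 3.1 does not cover features that read several words, and it is weak when $\Delta$ grows with $n$. We address both cases through the *effective length* of an encoder,
$$V=\sup_f\operatorname{Var}\big(\mathbb E[f(X)\mid T]\big),$$
where $f$ ranges over functions that are 1-Lipschitz for $d$. For uniform bits and $T=X$, we have $V=n/4$.

Call the text *$\kappa$-smooth* if it follows a finite hidden Markov model whose transition probabilities satisfy $P_i(c\mid a)\le\kappa P_i(c\mid b)$ for all positions $i$ and states $a,b,c$. The emissions are arbitrary. Independent words have $\kappa=1$, and for $\kappa>1$ the total correlation can be linear in $n$.

**Theorem 3.2** (Effective Length Bound).

*(a) If the words are independent and the sets $S_j$ are arbitrary, then*
$$V\le\tfrac12\sum_j|S_j|\,(3|S_j|-2)\,I_j .$$

*(b) If the text is $\kappa$-smooth and each $S_j$ is an interval of at most $w$ positions, then $V\le16\kappa^8wR$.*

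The difficulty is that overlapping features can reveal together what none reveals alone, and conditioning on them couples distant words. The proof splits $f$ into martingale increments and estimates each one from $T$ *and the rest of the sentence*. In (a), two such estimates are exactly orthogonal unless some feature reads both words, and their correlation is bounded by the information in the shared features. Part (b) applies the same idea to blocks.

**Theorem 3.3** (Robustness Ceiling from Effective Length). *Let the text be arbitrary.*

*(a) Every model satisfies $\mathrm{Acc}_k\le\pi+\sqrt{(M-1)V}/(k+1)$.*

*(b) Let $Y$ be uniform on $\{\pm1\}$ and let $v=\operatorname{Var}(\mathbb E[Y\mid X])$. There is an attack with $\mathbb E\,d(X,X')\le k$ such that $X'$ has the same law as $X$ and every encoder satisfies*
$$I(Y;T')\le\operatorname{Var}(\mathbb E[Y\mid T'])\le\frac{v^2V}{16k^2}.$$
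*For independent words and word-level encoders, the right side is at most $v^2R/(32k^2)$.*

No test on unlabeled sentences can detect the attack in (b). In particular, the terms $I(X_i';T_i')$ in InfoBERT's bound keep their benign values.

## 4 Matching Constructions

### 4.1 Setup

Words take values $\pm1$, $s(x)=\sum_{i=1}^nx_i$, and $\Phi$ is the standard normal distribution function.

**Tasks** **(I)** In the *margin task*, $8k\le n\le8k^2$, $X$ is uniform on $\{|s|\ge4k\}$, and $Y=\operatorname{sign}s(X)$. No $k$ substitutions can alter this sign, so every attack preserves the true label. **(II)** In the *majority task*, $n=256k^2+1$, $X$ is uniform, and $Y=\operatorname{sign}s(X)$. **(III)** In the *weak task*, $X$ is uniform and $\mathbb E[Y\mid X]$ equals $4k\,s(X)/n$, clipped to $[-1,1]$.

**Model** Given $R_0>0$, split the sentence into $m=\lceil n/w\rceil$ intervals $S_j$ of length at most $w$. Let
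$$T_j=\alpha\sum_{i\in S_j}X_i+G_j,\qquad\alpha=\sqrt{2R_0/n},$$
with independent standard normal $G_j$, and predict the sign of $\sum_jT_j$.

### 4.2 Results

**Theorem 4.1** (Tightness). *In each case below, the model has $R\le R_0$.*

*(a) On the margin task, $8k^2/n\le\Delta\le140k^2/n$. With $w=1$,*
$$\mathrm{Acc}_k\ge\Phi\big(\Delta\sqrt{R_0}/(50k)\big).$$

*(b) On the majority task, for $1\le w\le k^2$,*
$$\mathrm{Acc}_k\ge\tfrac14+\tfrac12\Phi\big(\sqrt{wR_0}/(100k)\big).$$

*(c) On the weak task, let $w=1$, fix $k$ and $R_0$, and let $n\to\infty$. Every attack that preserves the law of $X$ and has $\mathbb E\,d(X,X')\le k$ leaves*
$$\operatorname{Var}(\mathbb E[Y\mid T'])\ge(1-o(1))\,v^2R_0/(32k^2).$$

Thus Theorem 3.1 is optimal up to a universal factor for $R\ge1$ and $1\lesssim\Delta\lesssim k$, and the constant 32 in Theorem 3.3 is exact. The table gives the local information needed for a fixed advantage on a binary task.

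| Text | Each feature reads | Required $R$ | Tight in |
|---|---|---|---|
| arbitrary, $k\gg1+\Delta$ | one word | $\Omega(k^2/(1+\Delta)^2)$ | $k$ and $\Delta$ |
| $\kappa$-smooth, $\kappa$ fixed | $w$ consecutive words | $\Omega(k^2/w)$ | $k$ and $w$ |
| independent words | any $w$ words | $\Omega(k^2/w^2)$ | $k$ |

### 4.3 Analysis of the Localized Objective

An encoder that scores at least as well as a constant encoder on $\mathcal L_{\rm LIB}$ has $R\le H(Y)/(n\beta)$, so Theorem 3.1 caps its robustness. Decreasing $\beta$ need not help. Take the margin task with $n=8k^2$ and add one word $X_0=Y$. This *shortcut task* adapts the example of Tsipras et al. (2019), with the strong feature now the fragile one.

**Corollary 4.2** (Fragility of the Optimum). *On the shortcut task, for every $0<\lambda<1$:*

*(a) Every word-level maximizer of $I(Y;T)-\lambda R$ has $I(Y;T)=R=\log2$, and has $\mathrm{Acc}_k\le\frac12+O(1/k)$ with any classifier.*

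*(b) The least $R$ of a word-level model with $\mathrm{Acc}_k\ge0.6$ is $\Theta(k^2)$ as $k\to\infty$.*

*(c) The sentence-level feature $T=\operatorname{sign}s(X)$ maximizes $I(Y;T)-\lambda I(X;T)$ and achieves $\mathrm{Acc}_k=1$.*

Replacing the penalty $R$ by $I(X;T)$ would not remove the cost in (b). For word-level encoders, $R-I(X;T)=\mathrm{KL}(P_T\|\bigotimes_iP_{T_i})\le\Delta$ by data processing. The cost comes from where the bottleneck is placed.

## 5 Conclusion

For text of bounded total correlation, a word-level bottleneck must pass order $k^2$ nats to withstand $k$ substitutions. For smooth hidden Markov text and windows of $w$ consecutive words, it must pass order $k^2/w$. Both rates are attained. These results concern exact mutual information, and do not contradict the empirical gains from fine-tuning with a surrogate penalty. For features that read $w$ scattered positions, we have not determined the dependence on $w$: the optimal rate lies between $k^2/w^2$ and $k^2/w$.

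## A Appendix: Proofs

We use two known inequalities of the form
$$(\mathbb E_p\psi-\mathbb E_q\psi)^2\le c\cdot\mathrm{KL}(p\|q).\tag{1}$$
If $\psi$ ranges over an interval of length $a$, Pinsker's inequality gives $c=a^2/2$. Bolley & Villani (2005, Theorem 2.1) give $c=2(1+\log\mathbb E_qe^{\psi^2})$, which is at most $2\,\mathbb E_qe^{\psi^2}$. Norms and inner products are those of $L^2$. For a set $J$ of features, write $R_J=\sum_{j\in J}I_j$.

**Lemma A.1.** *Let $\Omega$ consist of $X$, any hidden states, and the features outside $J$. For functions $F,\psi$ of $\Omega$,*
$$\big\|\mathbb E[\psi\mid F,T_J]-\mathbb E[\psi\mid F]\big\|^2\le c\,R_J .$$
*Here $c=a^2/2$ if, given $F$, $\psi$ lies in an interval of length $a$. Also $c=2b$ is valid if $\mathbb E[e^{\psi^2}\mid F]\le b$.*

*Proof.* Apply (1) to the laws of $\Omega$ given $(F,T_J)$ and given $F$. The average divergence is $I(\Omega;T_J\mid F)\le I(\Omega;T_J)=I(X;T_J)\le R_J$. The last two steps use the conditional independence of the features. ∎

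### A.1 Proof of Theorem 3.1

We analyze one word, then one level set $A$.

**Lemma A.2.** *Let $p\ll q$ be distributions on a finite set, $h=1-\sum\sqrt{pq}$, and $\tau>0$. There is a distribution $p'\ll q$ with $|p'/q-1|\le\tau$ and $\mathrm{TV}(p,p')\le2h(1+1/\tau)$.*

*Proof.* Assume $p\ne q$. Let $u=p/q-1$, with positive and negative parts $u_\pm$. Put $a_\pm=\mathbb E_q\min(u_\pm,\tau)>0$, $a=\min(a_+,a_-)$, and
$$u'=\frac a{a_+}\min(u_+,\tau)-\frac a{a_-}\min(u_-,\tau).$$
Then $\mathbb E_qu'=0$, $|u'|\le\tau$ and $u'\ge-1$, so $p'=(1+u')q$ is a distribution. Since $\mathbb E_qu_+=\mathbb E_qu_-$,
$$\mathrm{TV}(p,p')=\mathbb E_qu_+-a=\max_\pm\mathbb E_q(u_\pm-\tau)_+\le\mathbb E_q(|u|-\tau)_+ .$$
With $z=|\sqrt{1+u}-1|$, we have $|u|\le2z+z^2\le\tau+z^2(1+1/\tau)$ and $\mathbb E_qz^2=2h$. ∎

Let $Q=\bigotimes_i\mu_iK_i$ be the law of the features of a sentence drawn from $\mu$. In the next lemma, $I_i$ and $R$ keep their original values, computed from the marginals $\mu_i$.

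**Lemma A.3.** *Let $\mu(A)>0$ and $L=1+\log(1/\mu(A))$. If steps 2–4 of Algorithm 1 are applied to $X\sim\mu(\cdot\mid A)$, then*
$$\mathrm{TV}(P_{T'},Q)\le16L(1+\sqrt R)/k.$$

*Proof.* We may assume $k\ge16L$, as otherwise the bound exceeds 1. Let $\tilde T$ be the features of $\tilde X$, and let $\mathcal F_i=\sigma(X_{\le i},\tilde X_{\le i},\tilde T_{\le i})$. Given $\mathcal F_{i-1}$, the quantities $p_i,h_i,\tau_i$ are fixed, $X_i\sim p_i$, and $\tilde X_i\sim p_i'$.

*Total evidence.* Each factor $\sqrt{\mu_i(X_i)/p_i(X_i)}\,/(1-h_i)$ has conditional mean 1, so their product has mean 1. Also $\prod_i\mu_i(X_i)/p_i(X_i)=\mu(A)$. Hence
$$\mathbb Ee^{\Lambda_n}\le\mathbb E\prod_i(1-h_i)^{-1}=\mu(A)^{-1/2}\le e^{L/2}.$$
Jensen's inequality and $L\ge1$ give $\mathbb E\Lambda_n\le L/2$ and $\mathbb Ee^{\Lambda_n/L}\le e^{1/2}$.

*Number of substitutions.* Let $N=d(X,\tilde X)$ and $t_i=\Pr(\tilde X_i\ne X_i\mid\mathcal F_{i-1})$. By Lemma A.2,
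$$\sum_it_i\le2\Lambda_n+\frac k{4L}\sum_ih_ie^{-\Lambda_i/(2L)}\le2\Lambda_n+\frac k{4L}\int_0^\infty e^{-t/(2L)}dt=2\Lambda_n+\frac k2 .$$
The martingale sum $N-\sum_it_i$ has variance at most $\mathbb E\sum_it_i\le k/2+L$. If $N>k$, then $2\Lambda_n>k/4$ or $N-\sum_it_i>k/4$. The Markov and Chebyshev inequalities give
$$\Pr(N>k)\le\frac{4L}k+\frac{16(k/2+L)}{k^2}\le\frac{13L}k .$$

*Remaining evidence.* Fix the past and write $p_i'=(1+u')\mu_i$. For a pair $(\xi,\zeta)$ with $\xi\sim\mu_i$ and $\zeta\sim K_i(\cdot\mid\xi)$, inequality (1) gives
$$\mathrm{KL}(p_i'K_i\|\mu_iK_i)\le\chi^2(p_i'K_i\|\mu_iK_i)=\big\|\mathbb E[u'(\xi)\mid\zeta]\big\|^2\le2\tau_i^2I_i .$$
The law of $\tilde T_i$ given $\tilde T_{<i}$ is a mixture of the laws $p_i'K_i$. By the chain rule and convexity,
$$\mathrm{KL}(P_{\tilde T}\|Q)\le2\sum_iI_i\,\mathbb E\tau_i^2\le128\,e^{1/2}L^2R/k^2 .$$
Pinsker's inequality yields $\mathrm{TV}(P_{\tilde T},Q)\le11L\sqrt R/k$. Step 4 adds at most $\Pr(N>k)$. ∎

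*Proof of Theorem 3.1.* Given $Y=y$, the pair $(X,U)$ has density $\mu(x)\mathbf 1\{0<u<r_y(x)\}$. Thus $U$ has density $a_y(u)=\mu(r_y>u)$, and given $(Y,U)$ the sentence has law $\mu(\cdot\mid A)$. Lemma A.3 therefore applies conditionally on $(Y,U)$.

Gibbs' inequality against the probability density $\frac13\min(1,u^{-3/2})$ on $(0,\infty)$ gives
$$\mathbb EL=1+\mathbb E\log\frac1{a_Y(U)}\le1+\log3+\tfrac32\,\mathbb E\big(\log r_Y(X)\big)_+ .$$
We have $\mathbb E\log r_Y(X)=\Delta$. The negative part of $\log r_Y(X)$ has mean at most $1/e$, because $r\log(1/r)\le1/e$. Hence $\mathbb EL\le3(1+\Delta)$.

Let $q_y$ be the probability that the classifier outputs $y$ on features drawn from $Q$. The accuracy under attack is at most
$$\mathbb Eq_Y+\frac{16(1+\sqrt R)\,\mathbb EL}k\le\pi+\frac{48(1+\Delta)(1+\sqrt R)}k .\qquad∎$$

### A.2 Proof of Theorem 3.2

Fix a 1-Lipschitz function $f$.

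*Proof of (a).* Let $\delta_i=\mathbb E[f\mid X_{\le i}]-\mathbb E[f\mid X_{<i}]$. By independence, given the other words $X_{-i}$, the increment $\delta_i$ has mean zero and lies in an interval of length 1. In particular $|\delta_i|\le1$. Define
$$m_i=\mathbb E[\delta_i\mid X_{-i},T].$$
Since $\mathbb E[f\mid T]-\mathbb Ef=\mathbb E[\sum_im_i\mid T]$, it suffices to bound $\|\sum_im_i\|^2$.

Let $J_i=\{j:i\in S_j\}$. The word $X_i$ is independent of $(X_{-i},T_{J_i^c})$, so
$$\mathbb E[\delta_i\mid X_{-i},T_{J_i^c}]=0.\tag{2}$$
Lemma A.1 then gives $\|m_i\|^2\le R_{J_i}/2$.

Now fix $i<l$, let $J=J_i\cap J_l$, and omit the shared features:
$$\tilde m_i=\mathbb E[\delta_i\mid X_{-i},T_{J^c}],\qquad\tilde m_l=\mathbb E[\delta_l\mid X_{-l},T_{J^c}].$$
By Bayes' rule, the posterior of $X_i$ defining $\tilde m_i$ involves only the likelihoods of features in $J_i\setminus J_l$. None of these reads $X_l$, and neither does $\delta_i$. Thus $\tilde m_i$ is a function of $(X_{-l},T_{J_l^c})$, and (2) gives $\langle\tilde m_i,m_l\rangle=\langle\tilde m_i,\delta_l\rangle=0$.

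The operator $\Pi=\mathbb E[\,\cdot\mid X_{-i},T]-\mathbb E[\,\cdot\mid X_{-i},T_{J^c}]$ is an orthogonal projection, and $m_i-\tilde m_i=\Pi\delta_i$. Therefore
$$\langle m_i,m_l\rangle=\langle\Pi\delta_i,\,m_l-\tilde m_l\rangle+\langle\Pi\delta_i,\,\Pi\tilde m_l\rangle .$$
Lemma A.1 bounds $\|\Pi\delta_i\|^2$ and $\|m_l-\tilde m_l\|^2$ by $R_J/2$. It bounds $\|\Pi\tilde m_l\|^2$ by $2R_J$, since $\tilde m_l$ is a function of $(X,T_{J^c})$ with values in $[-1,1]$. Hence $\langle m_i,m_l\rangle\le\frac32R_J$.

Summing over all ordered pairs, including the diagonal, $I_j$ receives the coefficient $\frac12|S_j|+\frac32|S_j|(|S_j|-1)$, as claimed. ∎

*Proof of (b).* The pairs (hidden state, word) form a Markov chain with the same ratio bound $\kappa$. Group them into consecutive blocks $Z_1,\dots,Z_B$ of length $w$, the last possibly shorter. The blocks again form such a chain. In both chains, any two rows of a transition matrix are within total variation $\theta=1-1/\kappa$.

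Let $T^{(l)}$ collect the features whose interval ends in block $l$, and let $R_l$ be the sum of their $I_j$. These features read only $Z_{l-1}$ and $Z_l$. Blocks with out-of-range indices are empty.

*Increments.* Two copies of the pair chain started from different values can be coupled to disagree at no more than $\sum_{t\ge0}\theta^t=\kappa$ positions in expectation. So each one-position martingale increment of $f$ has conditional range at most $\kappa$. Put
$$\delta_i=\mathbb E[f\mid Z_{\le i}]-\mathbb E[f\mid Z_{<i}],\qquad\sigma=\kappa\sqrt w/2.$$
Hoeffding's lemma gives $\mathbb E[e^{t\delta_i}\mid Z_{<i}]\le e^{t^2\sigma^2/2}$ for all real $t$. Consequently,
$$\mathbb E\big[|\delta_i|\mid Z_{<i}\big]\le\sigma,\qquad\mathbb E\big[e^{\delta_i^2/(4\sigma^2)}\mid Z_{<i}\big]\le\sqrt2,\tag{3}$$
where the second bound follows by averaging over $t\sim\mathcal N(0,1/(2\sigma^2))$.

*Decomposition.* For $r\ge0$, let $F_{i,r}=(Z_{<i},Z_{>i+r})$ and define
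$$u_{i,r}=\mathbb E[\delta_i\mid Z_{<i},Z_{\ge i+r}],\qquad m_{i,r}=\mathbb E[u_{i,r}\mid F_{i,r},T]-\mathbb E[u_{i,r}\mid F_{i,r}].$$
We have $u_{i,0}=\delta_i$, $\mathbb E[u_{i,r}\mid F_{i,r}]=u_{i,r+1}$, and $u_{i,r}=0$ when $i+r>B$. Telescoping gives
$$\mathbb E[f\mid T]-\mathbb Ef=\mathbb E\Big[\sum_{r\ge0}\sum_im_{i,r}\ \Big|\ T\Big].\tag{4}$$

*Orthogonality.* By the Markov property, $u_{i,r}$ is a function of $(Z_{<i},Z_{i+r})$. The posterior of $Z_i,\dots,Z_{i+r}$ given $(F_{i,r},T)$ depends only on $Z_{i-1}$, $Z_{i+r+1}$ and $T^{(i)},\dots,T^{(i+r+1)}$. Hence $m_{i,r}$ is determined by the blocks and feature groups up to index $i+r+1$.

Its mean given the blocks and feature groups before index $i$ is $\mathbb E[u_{i,r}-u_{i,r+1}\mid Z_{<i}]=0$. So $m_{i,r}$ and $m_{i',r}$ are orthogonal when $|i-i'|\ge r+2$. Splitting into residue classes modulo $r+2$,
$$\Big\|\sum_im_{i,r}\Big\|^2\le(r+2)\sum_i\|m_{i,r}\|^2.\tag{5}$$

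*Size.* For $r\ge1$, conditioning on $Z_{i+r}=z$ multiplies the law of $Z_i$ given $Z_{<i}$ by
$$\rho(a)=\frac{\Pr(Z_{i+r}=z\mid Z_i=a)}{\Pr(Z_{i+r}=z\mid Z_{<i})}.$$
The numerator and denominator are averages of $\Pr(Z_{i+r}=z\mid Z_{i+r-1})$ under two laws within total variation $\theta^{r-1}$. The oscillation of this function is at most $\kappa-1$ times its minimum. Thus $|\rho-1|\le(\kappa-1)\theta^{r-1}=\kappa\theta^r$.

Since $\mathbb E[\delta_i\mid Z_{<i}]=0$, (3) gives $|u_{i,r}|\le\kappa\sigma\theta^r$ for $r\ge1$. The case $r=1$ also gives $\rho\le\kappa$, so $\mathbb E[e^{\delta_i^2/(4\sigma^2)}\mid F_{i,0}]\le\sqrt2\,\kappa$.

Apply Lemma A.1 to the features $T^{(i)},\dots,T^{(i+r+1)}$. Use its first form for $r\ge1$, and its second form with $\psi=\delta_i/(2\sigma)$ for $r=0$. In both cases, with $\theta^0=1$,
$$\|m_{i,r}\|^2\le(4\kappa\sigma\theta^r)^2\sum_{l=i}^{i+r+1}R_l .$$
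Each $R_l$ occurs for at most $r+2$ values of $i$. By (4) and (5),
$$\|\mathbb E[f\mid T]-\mathbb Ef\|\le4\kappa\sigma\sqrt R\sum_{r\ge0}(r+2)\theta^r=4\kappa\sigma(\kappa^2+\kappa)\sqrt R\le4\kappa^4\sqrt{wR}.\qquad∎$$

### A.3 Proof of Theorem 3.3

*Proof of (a).* Let $\bar g_y=\mathbb Eg_y(X)$, and let $f_y$ be the distance to the nonempty set $\{g_y\le\bar g_y\}$. Then $f_y$ is 1-Lipschitz and $f_y\,(g_y-\bar g_y)\ge0$. Treating the cases $f_y(x)\le k$ and $f_y(x)\ge k+1$ separately,
$$\min_{d(x,x')\le k}g_y(x')\le\bar g_y+\frac{f_y(x)\,(g_y(x)-\bar g_y)}{k+1}.$$
Therefore $\mathrm{Acc}_k\le\pi+\sum_y\operatorname{Cov}(f_y(X),g_y(X))/(k+1)$. If $\hat Y$ is the prediction on the benign input, each covariance equals
$$\operatorname{Cov}\big(\mathbb E[f_y\mid T],\mathbf 1\{\hat Y=y\}\big)\le\sqrt{V\bar g_y(1-\bar g_y)}.$$
By Cauchy–Schwarz, these terms sum to at most $\sqrt{(M-1)V}$. ∎

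*Proof of (b).* Assume $v>0$, since otherwise no change is needed. Let $\eta=\mathbb E[Y\mid X]$ and $\tau=v/(4k)$. Let $\eta'$ be the projection of $\eta$ in $L^2(P_X)$ onto the closed convex set of $\tau$-Lipschitz functions. Clipping to $[-1,1]$ and centering both preserve this set and do not increase the distance to $\eta$. By uniqueness of the projection, $|\eta'|\le1$ and $\mathbb E\eta'=0$.

For every $\tau$-Lipschitz $\varphi$, the projection inequality gives
$$\langle\eta-\eta',\varphi\rangle\le\langle\eta-\eta',\eta'\rangle=v/4-\|\eta'-\eta/2\|^2\le v/4 .$$
The law of $X$ given $Y=y$ is $(1+y\eta)P_X$. By Kantorovich–Rubinstein duality, it can be coupled to $(1+y\eta')P_X$ at expected Hamming distance at most $v/(4\tau)=k$. Use these two couplings as the attack.

Then $X'\sim P_X$ and $\mathbb E[Y\mid X']=\eta'(X')$. So $\mathbb E[Y\mid T']=\mathbb E[\eta'(X')\mid T']$ has variance at most $\tau^2V$. The bound on $I(Y;T')$ follows from $\mathrm{KL}\le\chi^2$. The final claim uses $V\le R/2$, from Theorem 3.2(a). ∎

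### A.4 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* In each case $w=1$ or the words are independent. The Gaussian channel bound then gives $I_j\le\frac12\log(1+\alpha^2|S_j|)\le\alpha^2|S_j|/2$, so $R\le R_0$. The model has $g_y(x)=\Phi(y\alpha s(x)/\sqrt m)$, and each substitution changes $s$ by at most 2.

(a) By symmetry $\mu$ is uniform, so $\Delta=\log(1/\mu(s\ge4k))$. Hoeffding's inequality gives $\Delta\ge8k^2/n$.

For the upper bound, let $\nu$ be the product law with coordinate means $8k/n\le1$. Chebyshev's inequality gives $\nu(s\ge4k)\ge1-n/(16k^2)\ge\frac12$. Applying $\mathrm{KL}\le\chi^2$ in each coordinate gives $\mathrm{KL}(\nu\|\mu)\le64k^2/n$. Data processing on the event $\{s\ge4k\}$ gives $\mathrm{KL}(\nu\|\mu)\ge\Delta/2-\log2$. Hence
$$\Delta\le128k^2/n+2\log2\le140k^2/n.$$

After any attack $Ys(X')\ge2k$, so
$$\mathrm{Acc}_k\ge\Phi\big(2k\sqrt{2R_0}/n\big)\ge\Phi\big(\Delta\sqrt{R_0}/(50k)\big).$$

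(b) Each value of $s(X)$ has probability at most $1/\sqrt n$, so $\Pr(|s|<4k)\le4k/\sqrt n\le\frac14$. With $z=2k\alpha/\sqrt m$,
$$\mathrm{Acc}_k\ge\mathbb E\,\Phi\big(\alpha(|s|-2k)/\sqrt m\big)\ge\tfrac34\Phi(z)+\tfrac14\Phi(-z)=\tfrac14+\tfrac12\Phi(z).$$
Since $n\le257k^2$ and $m\le258k^2/w$, we have $z\ge\sqrt{wR_0}/(100k)$.

(c) Clipping occurs with exponentially small probability, so $\mathbb E[Ys(X)]\to4k$ and $nv\to16k^2$. Every admissible attack leaves $\mathbb E[Ys(X')]\ge2k-o(1)$. Because $X'$ is uniform, $\sum_iT_i'$ has variance $n(1+\alpha^2)$. By Cauchy–Schwarz,
$$\operatorname{Var}(\mathbb E[Y\mid T'])\ge\frac{\alpha^2(2k-o(1))^2}{n(1+\alpha^2)}=(1-o(1))\frac{8k^2R_0}{n^2}=(1-o(1))\frac{v^2R_0}{32k^2}.\qquad∎$$

*Proof of Corollary 4.2.* The shortcut adds $\log2$ to the total correlation, so $\Delta\le140/8+\log2<19$. For word-level models, Theorem 3.1 gives
$$\mathrm{Acc}_k\le\tfrac12+1000(1+\sqrt R)/k.\tag{6}$$

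(a) Since $I(Y;T)\le I(X;T)\le R$, the objective is at most $(1-\lambda)I(Y;T)\le(1-\lambda)\log2$. Copying $X_0$ and discarding the other words attains this value. Equality forces $I(Y;T)=R=\log2$, and (6) applies.

(b) The lower bound follows from (6). Copying the other $8k^2$ words and taking their majority gives $\mathrm{Acc}_k=1$ with $R=8k^2\log2$.

(c) The bound $(1-\lambda)\log2$ also holds for $I(Y;T)-\lambda I(X;T)$. The feature $\operatorname{sign}s(X)$ attains it, and no $k$ substitutions change this feature. ∎
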